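# On the last iterate of three-block ADMM with one strongly convex function: the worst-case exponent $\frac14+\frac{1+o(1)}m$ for $m$ constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the direct extension of the alternating direction method of multipliers (ADMM) for three-block convex models. We assume that a saddle point exists, the first two operators have full column rank, the third function is strongly convex with modulus $\mu_3$, and the penalty satisfies $\beta\|A_3\|^2\le\tau\mu_3$ for a fixed $\tau<2$. After $t$ iterations, the best and the averaged iterates of the strongly convex block have error $O(t^{-1/2})$. We show that the last iterate can be much worse. For a fixed and sufficiently large number $m$ of linear constraints, its worst-case error lies, up to constants, between
$$t^{-\frac14-\frac{1+O(m^{-1/2})}{m}}\qquad\text{and}\qquad t^{-\frac14-\frac{1-O(1/\log m)}{m}}.$$
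The dimensional correction to the exponent is thus asymptotically exactly $1/m$. The lower bound uses instances that depend on $t$ and whose third function is a scalar quadratic.

**Keywords** Alternating direction method of multipliers · Non-ergodic convergence rate · Lower bound · Nonexpansive iteration · Bohr set

## 1 Introduction

Let $\theta_i$ be closed proper convex functions on Euclidean spaces $\mathcal X_i$, let $A_i:\mathcal X_i\to\mathcal Z$ be linear, and let $b\in\mathcal Z$. We consider the model
$$\min\Big\{\sum_{i=1}^3\theta_i(x_i)\ \Big|\ \sum_{i=1}^3A_ix_i=b\Big\}.\tag{1.1}$$
For $\beta>0$, put $\mathcal L_\beta=\sum_i\theta_i(x_i)-\langle z,\sum_iA_ix_i-b\rangle+\frac\beta2\|\sum_iA_ix_i-b\|^2$. The direct extension of ADMM is
$$\begin{cases}
x_1^{k+1}=\arg\min_{x_1}\mathcal L_\beta(x_1,x_2^k,x_3^k,z^k),\\
x_2^{k+1}=\arg\min_{x_2}\mathcal L_\beta(x_1^{k+1},x_2,x_3^k,z^k),\\
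x_3^{k+1}=\arg\min_{x_3}\mathcal L_\beta(x_1^{k+1},x_2^{k+1},x_3,z^k),\\
z^{k+1}=z^k-\beta\big(\sum_iA_ix_i^{k+1}-b\big).
\end{cases}\tag{1.2}$$

This scheme can diverge [2]. Cai, Han and Yuan [1] proved that it converges if $\theta_3$ is strongly convex with modulus $\mu_3$, the operators $A_1,A_2$ have full column rank, and $\beta\|A_3\|^2<6\mu_3/17$. Related results are in [10, 11, 14].

Their descent inequality [1, (3.18)] has four summable terms. Three are squared residuals. For these, [1, Theorem 5.2] gives the non-ergodic rate $o(1/t)$ when $\theta_3$ is smooth with condition number below two and $\beta$ is small enough. The fourth term is $\|x_3^t-\hat x_3\|^2$, the only one that measures a distance to the solution, and it is discarded in [1, (5.15)]. We ask how far the non-ergodic theory can be extended to this term.

The closest earlier results are of two kinds. The first consists of upper bounds. For the analogous squared error in relaxed Peaceman–Rachford splitting and in three-operator splitting, Davis and Yin [6, 7] obtained $o(1/t)$ for the best iterate and $o(t^{-1/2})$ for the last iterate. In [6, Sect. 2] they left open whether the faster rate holds for the whole sequence.

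The second kind consists of lower bounds for residuals and objective values. These are built from slow rotations, either in infinite dimension [5] or in a fixed dimension with an instance depending on $t$ [3, 8]. They do not determine the error of a strongly convex block.

We work under the following assumption, which covers the penalty range of [1].

**Assumption 1.1** The Lagrangian of (1.1) has a saddle point $(\hat x_1,\hat x_2,\hat x_3,\hat z)$. The operators $A_1,A_2$ have full column rank, $\theta_3$ is strongly convex with modulus $\mu_3$, and $\beta\|A_3\|^2\le\tau\mu_3$, where $\tau\in(0,2)$ is fixed.

Define
$$d_k=\sqrt{\beta\mu_3}\,(x_3^k-\hat x_3),\qquad R^2=\|z^0-\hat z\|^2+\beta^2\sum_{i=2}^3\|A_i(x_i^0-\hat x_i)\|^2 .$$
Here $R$ is the initial distance used in [1]. Let $E_m(t)$ be the supremum of $\|d_t\|/R$ over all instances satisfying Assumption 1.1 with $\dim\mathcal Z\le m$, and all starting points with $R>0$.

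**Theorem 1.1** *There are absolute constants $m_0$ and $C_0$ with the following property. For $m\ge m_0$ and $\tau\in(0,2)$, there are $c,C,t_0>0$, depending only on $m$ and $\tau$, such that*
$$c\,t^{-\frac14-\frac1m\left(1+\frac{C_0}{\sqrt m}\right)}\ \le\ E_m(t)\ \le\ C\,t^{-\frac14-\frac1m\left(1-\frac{C_0}{\log m}\right)},\qquad t\ge t_0 .$$
*The lower bound holds with instances, depending on $t$, in which $\theta_1=0$, $A_2=I$ and $\theta_3$ is a quadratic function of one variable.*

For $\tau<6/17$, these instances satisfy all hypotheses of [1, Theorems 5.1 and 5.2]. Hence the worst-case $O(1/t)$ estimate there cannot include the fourth term. In terms of iteration complexity, guaranteeing $\|d_t\|\le\epsilon R$ takes $\epsilon^{-4+(16+o(1))/m}$ iterations as $\epsilon\to0$, where $o(1)$ refers to $m\to\infty$. For the best or the averaged iterate, $O(\epsilon^{-2})$ iterations suffice.

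The upper bound comes from a recurrence property (Proposition 4.1). An orbit in $\mathbb R^m$ has locally about $m/2$ frequencies. If all their phases return within $\sqrt\delta$, then the average of a forward and a backward return has error $O(\delta)$. The difficulty is that the frequencies can change just before the prescribed time $t$. The lower bound exploits such a change: it creates fast oscillations shortly before time $t$, when the iteration no longer has time to damp them.

Section 2 collects preliminaries. Section 3 shows that (1.2) is nonexpansive up to a small additive error. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Throughout, $m$ is fixed and larger than an absolute constant, and $t$ is large in terms of $m$ and $\tau$. From now on, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ and $\tau$, and $o(\cdot)$ refers to $t\to\infty$. The constants $C_0,C_1,C_2$ are absolute.

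We write $a_+=\max\{a,0\}$, and $\mathbb E_J$ for the average over a finite set $J$. The oscillation of a function on a set is its maximum minus its minimum. For a sequence $(f_s)$, let
$$\nabla_qf_s=f_{s+q}-f_s,\qquad \nabla_q^2f_s=f_{s+q}-2f_s+f_{s-q}.$$
The parallelogram law gives
$$\|\nabla_q^2f_s\|^2=2\|\nabla_qf_s\|^2+2\|\nabla_qf_{s-q}\|^2-\|\nabla_{2q}f_{s-q}\|^2.\tag{2.1}$$

### 2.2 Optimality characterization

Put $y_i^k=\beta A_ix_i^k$, and write $\Delta y^k=y^k-y^{k-1}$. For $k\ge1$, the subproblems of (1.2) give $A_i^*g_i^k\in\partial\theta_i(x_i^k)$, where
$$g_1^k=z^k+\Delta y_2^k+\Delta y_3^k,\qquad g_2^k=z^k+\Delta y_3^k,\qquad g_3^k=z^k .$$
We give the saddle point the index $*$, with $*\pm1=*$. Monotonicity yields
$$\langle g_i^k-g_i^l,\ y_i^k-y_i^l\rangle\ge0.\tag{2.2}$$
With $w^k=g_2^k+y_2^k\in\mathcal Z$, we have
$$g_1^{k+1}=w^{k+1}-y_2^k,\qquad y_1^{k+1}=\beta b+z^k-y_3^k-w^{k+1}.\tag{2.3}$$
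We also use the Bregman distances
$$D(l,k)=\beta\theta_3(x_3^l)-\beta\theta_3(x_3^k)-\langle z^k,y_3^l-y_3^k\rangle\ge0 .$$
By strong convexity and Assumption 1.1,
$$D(k,l)+D(l,k)=\langle z^l-z^k,y_3^l-y_3^k\rangle\ge\|d_l-d_k\|^2\ge\tau^{-1}\|y_3^l-y_3^k\|^2.\tag{2.4}$$

### 2.3 Lattice points

Let $\Lambda\subset\mathbb R^N$ be a full-rank lattice, and let $\mathcal B$ be an origin-symmetric box with successive minima $\lambda_1,\dots,\lambda_N$. With constants depending only on $N$,
$$|\Lambda\cap\kappa\mathcal B|\asymp\prod_{j=1}^N\max\{1,\kappa/\lambda_j\},\qquad\kappa>0.\tag{2.5}$$
The upper estimate follows from Henk's bound $|\Lambda\cap\mathcal B|\le2^{N-1}\prod_j\lfloor2/\lambda_j+1\rfloor$ [9]. For the lower estimate, take independent vectors $b_j\in\Lambda\cap\lambda_j\mathcal B$ and form their integer combinations with coefficients bounded by $\kappa/(N\lambda_j)$.

## 3 Approximate nonexpansiveness

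In Sections 3 and 4, Assumption 1.1 holds and $\dim\mathcal Z\le m$. All estimates are homogeneous, so we normalize $R=1$.

**Lemma 3.1** *Let $k\ge2$, and let $l\ge2$ or $l=*$. Put $w=w^l-w^k$, $w^+=w^{l+1}-w^{k+1}$, $e=y_3^l-y_3^k$ and $e^-=y_3^{l-1}-y_3^{k-1}$. Then*
$$\begin{aligned}\|w^+\|^2+\|w^+-w+2e-e^-\|^2&+(4-\tau)\big(D(k,l)+D(l,k)\big)\\&\le\|w\|^2+2D(l-1,k)+2D(k-1,l).\end{aligned}\tag{3.1}$$

*Proof* Let $z=z^l-z^k$, $a=y_2^l-y_2^k$, $f=2e-e^-$ and $g=w-a=z+e-e^-$. Add (2.2) for the first block at $(k+1,l+1)$ and for the second block at $(k,l)$. By (2.3),
$$0\le\langle w^+-a,g-f-w^+\rangle+\langle g,a\rangle=\langle w^++f,w-w^+\rangle-\langle g,f\rangle .$$
Equivalently,
$$\|w^+\|^2+\|w^+-w+f\|^2+2\langle g,f\rangle-\|f\|^2\le\|w\|^2.$$
By (2.4),
$$2\langle g,f\rangle-\|f\|^2=2\langle z,f\rangle+\|e-e^-\|^2-\|e\|^2\ge(4-\tau)\langle z,e\rangle-2\langle z,e^-\rangle .$$
Finally,
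$$\langle z,e^-\rangle=D(l-1,k)+D(k-1,l)-D(l-1,l)-D(k-1,k),$$
and the last two distances are nonnegative. □

The last terms of (3.1) involve the lags adjacent to $l-k$. We absorb them by averaging over lags. Let $\vartheta=(6-\tau)/4>1$. For $l>k$, choose weights $\pi_p\propto\vartheta^{-|p-(l-k)|}$, $p\ge1$, with sum one. Define
$$\begin{aligned}
\Psi(k,l)&=\sum_{p\ge1}\pi_p\Big(\|w^{k+p}-w^k\|^2+2\vartheta D(k-1,k-1+p)\Big),\\
\Psi(k,*)&=\|w^k-w^*\|^2+2D(k-1,*).
\end{aligned}$$
Extend $\Psi$ symmetrically, with $\Psi(k,k)=0$. Put $u_k=w^k-w^*$, so that $u_*=0$ and $d_*=0$.

**Lemma 3.2** *For $k\ge2$,*
$$\|u_k\|\lesssim1,\qquad\sum_{j\ge1}\|d_j\|^2\lesssim1,\qquad\sum_{j\ge k}\|d_{j+1}-d_j\|^2\lesssim\frac1k.\tag{3.2}$$
*Moreover, there is $c=c(\tau)>0$ such that, if $k\ge t/4$ and either $l\ge t/4$ or $l=*$, then*
$$\Psi(k+1,l+1)+c\|d_k-d_l\|^2\le\Psi(k,l),\qquad\Psi(k,l)=\|u_k-u_l\|^2+O(t^{-1/2}).\tag{3.3}$$

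*Proof* By (2.2), $\|y_i^k-y_i^*\|\le\|g_i^k+y_i^k-g_i^*-y_i^*\|$. Up to a constant vector, $g_i^k+y_i^k$ is a signed sum of $z^{k-1}$ and two previously computed vectors $y_j$. So the first two iterations give $\Psi(2,*)+\|d_1\|^2\lesssim1$.

With $l=*$, inequality (3.1) reads
$$\Psi(k+1,*)+\|w^+-w+2e-e^-\|^2+(2-\tau)\big(D(k,*)+D(*,k)\big)\le\Psi(k,*).$$
This gives the first two bounds of (3.2), and $\sum_k\|\Delta w^k\|^2\lesssim1$. By (2.2) for $i=2$ and (2.3), all $z^k-z^*$ and $y_i^k-y_i^*$ are $O(1)$. In particular, the series defining $\Psi$ converge.

Let $r_k=\|\Delta z^k\|+\|\Delta y_2^k\|+\|\Delta y_3^k\|$. The vectors $\Delta g_2^k$ and $\Delta y_2^k$ have sum $\Delta w^k$ and nonnegative inner product. Therefore
$$r_k\lesssim\|\Delta w^k\|+\|\Delta y_3^k\|+\|\Delta y_3^{k-1}\|,\qquad\sum_kr_k^2\lesssim1.\tag{3.4}$$

Now fix the weights $\pi_p$, and put
$$F_k=\sum_p\pi_pD(k+p,k),\qquad G_k=\sum_p\pi_pD(k,k+p).$$
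Adjacent weights have ratio at most $\vartheta$, so
$$\sum_p\pi_p\big(D(k+p-1,k)+D(k-1,k+p)\big)\le\vartheta(F_k+G_{k-1}).$$
Summing (3.1) with these weights gives
$$\Psi(k+1,l+1)+(1-\tau/2)(F_k+G_k)\le\Psi(k,l),\qquad l>k\ge2 .$$
Since $\pi_{l-k}\gtrsim1$, the inequality in (3.3) follows from (2.4).

In particular, $V_k=\Psi(k,k+1)$ is nonincreasing. Also
$$V_k\lesssim\sum_p\vartheta^{-p}(r_k+\dots+r_{k+p})^2,$$
so $\sum_kV_k\lesssim1$ and $V_k\lesssim1/k$. This proves the last bound of (3.2). With (3.4), it also gives $r_k+\|\Delta w^k\|\lesssim k^{-1/2}$.

Finally, $g_i^k=z^k+O(r_k)$ and $\sum_iy_i^k=\beta b+O(r_k)$. The three nonnegative quantities in (2.2) thus have sum $O(r_k+r_l)$, and hence $D(k,l)\lesssim r_k+r_l$. Together with $\|w^{k+p}-w^l\|\lesssim|k+p-l|\,t^{-1/2}$, this proves the estimate in (3.3). □

## 4 Non-ergodic upper bound

Precompact orbits of contraction semigroups are asymptotically almost periodic [4]. We need a quantitative statement of this kind at a prescribed time, with second-order accuracy. The proof uses only (3.2) and (3.3). We count almost periods by viewing Bohr sets as sets of lattice points, a standard device [15, Chap. 4].

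Set
$$\delta=t^{-\frac2m\left(1-\frac{C_2}{\log m}\right)},\qquad L=\lceil\delta^{-8}\rceil,\qquad n=\lfloor m/2\rfloor+2,$$
where $C_2$ is chosen below. For large $m$, we have $t^{-1/2}\le1/L$.

By (3.3), $\langle u_k,u_l\rangle$ is within $O(1/L)$ of
$$\tfrac12\big(\Psi(k,*)+\Psi(l,*)-\Psi(k,l)\big).$$
This function has total variation $O(1)$ along each diagonal $l-k=\text{const}$. Consequently:

**(V)** If $g_s=\sum_{|p|\le t/8}c_pu_{s+p}$ with $\sum|c_p|\le2$, and $|q|\le t/8$, then on $|s-t|\le t/8$ the function $s\mapsto\langle g_{s+q},g_s\rangle$ is within $O(1/L)$ of a function of total variation $O(1)$.

### 4.1 Three lemmas

The first lemma shows that a nearly stationary sequence in $\mathbb R^m$ has about $m/2$ frequencies.

**Lemma 4.1** *Let $g_s\in\mathbb R^m$ satisfy $\|g_s\|\lesssim1$. Let $J$ consist of $S\ge L$ consecutive integers, and put $H=\lfloor S/L\rfloor$. Suppose that the oscillations $\omega_J(q)$ of $\langle g_{s+q},g_s\rangle$ over $s\in J$ satisfy*
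$$\omega_J(0)+\frac1H\sum_{0\le q<H}\omega_J(q)\lesssim\frac1L.\tag{4.1}$$
*Then there are amplitudes $\rho_j\ge0$ and frequencies $\phi_j$, $1\le j\le n$, such that*
$$\mathbb E_{s\in J}\langle g_{s+q},g_s\rangle=\sum_{j=1}^n\rho_j^2\cos(\phi_jq)+O\big(L^{-1/2}+|q|/H\big),\qquad |q|\le H.$$

*Proof* Consider the even measure
$$d\nu(\phi)=(2\pi S)^{-1}\Big\|\sum_{s\in J}g_se^{-is\phi}\Big\|^2d\phi$$
on the circle. Its $q$th Fourier coefficient is $\mathbb E_J\langle g_{s+q},g_s\rangle+O(|q|/S)$.

Put $v_\phi=H^{-1/2}(e^{ia\phi})_{0\le a<H}$ and $T=\int v_\phi v_\phi^*\,d\nu$. Let $G$ be $H^{-1}$ times the Gram matrix of the first $H$ vectors of the block. By (4.1),
$$\|T-G\|_F\lesssim L^{-1/2},\qquad|\operatorname{tr}(T-G)|\lesssim L^{-1}.$$
The orthogonal projection $\Pi$ onto the range of $G$ is real and has rank at most $m$. Thus
$$\int(1-\|\Pi v_\phi\|^2)\,d\nu=\operatorname{tr}(T-G)-\operatorname{tr}\Pi(T-G)\lesssim L^{-1/2}.$$
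Hence the even set $\Omega=\{\phi:\|\Pi v_\phi\|^2\ge1-\frac1{2m+2}\}$ carries all but $O(L^{-1/2})$ of the mass.

Let $h=7m^2/H$. If $m+1$ points of $\Omega$ were pairwise at least $h$ apart, their vectors would have inner products of modulus at most $\pi/(7m^2)$. This would give
$$m+\tfrac12\le\operatorname{tr}\Big(\Pi\sum v_\phi v_\phi^*\Big)\le m\Big(1+\frac\pi{7m}\Big),$$
which is false. By evenness, a maximal $h$-separated subset of $\Omega\cap[h,\pi-h]$ has at most $m/2$ points. Add $0$ and $\pi$ to it. Every point of $\Omega$ is then within $h$ of a selected point or its negative. Moving the mass to these points proves the claim. □

Call a finite set $Q\subset\mathbb Z$ *$W$-spread* if $|Q-Q|\lesssim|Q|$ and every interval of length $2W$ contains $O(|Q|/L)$ of its points. Averaging over such a set gives near stationarity at the prescribed time.

**Lemma 4.2** *Let $Q\subset[-t/8,t/8]$ be $W$-spread, and let $|q|\le W\le t/8$. Suppose that $\Theta(k,l)$, defined for $k,l\ge t/4$, has total variation $O(1)$ along each diagonal. Then*
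$$s\mapsto\mathbb E_{p,p'\in Q}\,\Theta(s+q+p,s+p')$$
*has oscillation $O(1/L)$ on $|s-t|\le W$.*

*Proof* Group the pairs by $p-p'$. There are $O(|Q|)$ groups. Within a group, the segments traced by $s$ lie on one diagonal and overlap $O(|Q|/L)$ times. Add their variations and divide by $|Q|^2$. □

Shrinking the phase tolerances of a Bohr set can remove all its long lags. The third lemma chooses the shrinking factor so that the resulting loss is small.

Given $\phi_1,\dots,\phi_{2n}$ and $b_1,\dots,b_{2n}\in(0,1]$, define
$$\Lambda=\{(q,\phi_1q-2\pi k_1,\dots,\phi_{2n}q-2\pi k_{2n}):q,k_j\in\mathbb Z\},$$
$$\mathcal B(V)=[-V,V]\times\prod_j[-b_j,b_j],\qquad N(V,\kappa)=|\Lambda\cap\kappa\mathcal B(V)| .$$
For $\kappa\le1$, a point of $\Lambda\cap\kappa\mathcal B(V)$ is determined by its first coordinate, which we call its *lag*. Dividing the box into cells and taking differences within a fullest cell gives
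$$N(V/Y,\kappa)\gtrsim N(V,\kappa)/Y,\qquad Y\ge1.\tag{4.2}$$

**Lemma 4.3** *Let $I=\lfloor\frac14\log_2m\rfloor$, and suppose $N(V_0,1)\gtrsim t^{1/2}$. Then there are $V''\le V'\le V_0$ and $\kappa\in[\delta^{m^{-1/4}},\delta^{2m^{-1/2}}]$ such that*
$$N(V'',\kappa)\lesssim N(V',\kappa)/L,\qquad N(V'',1)\ge\kappa^{4m/I}N(V_0,1).$$

*Proof* For $1\le i\le I$, put $y_i=2^im^{-1/2}\log(1/\delta)$ and $\kappa_i=e^{-y_i}$. Choose $V_i\le V_{i-1}$ successively so that
$$N(V_i,\kappa_i)\asymp N(V_{i-1},\kappa_i)/L .$$
By (4.2), repeated halving achieves this if $N(V_{i-1},\kappa_i)\ge L$. That condition holds for large $m$, because (2.5) and induction give
$$N(V_{i-1},\kappa_i)\gtrsim N(V_0,1)(\kappa_1\cdots\kappa_I)^{2n+1}L^{-I}\gtrsim t^{1/4}.$$

Put
$$\ell_i=\log\frac{N(V_{i-1},1)}{N(V_i,1)}\ge0,\qquad\sigma_i(V)=\frac1{y_i}\log\frac{N(V,1)}{N(V,\kappa_i)}\ge0 .$$
If $\lambda_j$ are the successive minima of $\mathcal B(V)$, then (2.5) gives
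$$\sigma_i(V)=\sum_j\min\{1,(\log\lambda_j^{-1})_+/y_i\}+o(1).$$
Up to $o(1)$, this is at most $2n+1$ and nonincreasing in $i$. Moreover,
$$\sigma_i(V_{i-1})-\sigma_i(V_i)=(\ell_i-\log L)/y_i+o(1).$$
Summing over $i$, we obtain
$$\sum_i\ell_i/y_i\le2n+1+8\sqrt m+o(1)\le2m.$$
Since the $y_i$ double, $\sum_i(\ell_1+\dots+\ell_i)/y_i\le4m$. Some $i$ therefore has $\ell_1+\dots+\ell_i\le4my_i/I$. Take $\kappa=\kappa_i$, $V'=V_{i-1}$ and $V''=V_i$. □

### 4.2 Recurrence and the convergence rate

**Proposition 4.1** *There are $W\in[\sqrt t,t/8]$ and a $W$-spread set $Q\subset[-t/8,t/8]$ such that*
$$\|u_t-\mathbb E_{p\in Q}u_{t+p}\|\lesssim\delta .$$

*Proof* A *stage* consists of numbers $W\le t/8$ and $0<a\le a_0\le1$, a set $P$ of integers in $[0,W/L^3]$, and a splitting $u=f+e$. We require:

- **(S1)** Either $f=0$, or $f_s=\mathbb E_{p\in Q}u_{s+p}$ for a $W$-spread set $Q\subset[-t/8,t/8]$.
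- **(S2)** $\|e_s\|\lesssim a$ for $|s-t|\le W$.
- **(S3)** $\|\nabla_q^2u_s\|\lesssim a_0$ for $q\in P$ and $|s-t|\le W$.

The *weight* of the stage is $\mathcal N=|P|(a/a_0)^{n/2}$.

Initially we take $W=t/8$, $a=a_0=1$, $f=0$ and all available lags, so that $\mathcal N\gtrsim t\delta^{24}$. Suppose that a stage has $a>\delta$ and $\mathcal N\gtrsim t^{1/2}$. In particular, $W\gtrsim L^3\sqrt t$. We construct the next stage in three steps. There will be at most $\sqrt m+1$ such constructions, so the implicit constants may grow at each one.

*Step 1: local frequencies.* The interval $[t-W/2,t-W/4]$ contains $L$ disjoint blocks of length $S=\lfloor W/(5L)\rfloor$. By (V), one block $J$ satisfies (4.1) for both $u$ and $e$. Lemma 4.1 gives pairs $(\rho_j,\phi_j)$, numbered $j\le n$ for $u$ and $n<j\le2n$ for $e$.

Put $V_0=W/L^3$. For $0\le q\le V_0$,
$$\begin{aligned}
\mathbb E_J\|\nabla_q^2u\|^2&=\sum_{j\le n}\rho_j^2|e^{i\phi_jq}-1|^4+O(\delta^4),\\
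\mathbb E_J\|\nabla_qe\|^2&=\sum_{j>n}\rho_j^2|e^{i\phi_jq}-1|^2+O(\delta^4).
\end{aligned}\tag{4.3}$$
Here and below, shifting an average by $O(q)$ costs $O(q/S)=O(L^{-2})$. By (S2), $\sum_{j>n}\rho_j^2\lesssim a^2$.

Set $b_j=\min\{1,\sqrt{a/\rho_j}\}$ for $j\le n$, and $b_j=1$ for $j>n$. For $q\in P$ and $j\le n$, (S3) and (4.3) place $\phi_jq$ within $O(b_j\sqrt{a_0/a})$ of $2\pi\mathbb Z$. The phase vectors of $P$ thus occupy $O((a_0/a)^{n/2})$ cells with sides $b_j$. Differences within a fullest cell give
$$N(V_0,1)\gtrsim\mathcal N.\tag{4.4}$$

*Step 2: transfer to time $t$.* We claim that, for $\delta\le\kappa\le1$ and every lag $q$ of $\Lambda\cap\kappa\mathcal B(V_0)$,
$$\|\nabla_q^2u_s\|^2\lesssim\kappa a^2\qquad\text{for }|s-t|\le W/8.\tag{4.5}$$
We may assume $q\ge0$. Since $\kappa a\ge\delta^2$, both quantities in (4.3) are $O(\kappa^2a^2)$. Hence $\mathbb E_J\|\nabla_q^2f\|^2\lesssim\kappa^2a^2$.

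By (S1) and Lemma 4.2, each of $\|\nabla_qf_s\|^2$, $\|\nabla_{2q}f_s\|^2$ and $\|\nabla_q^2f_s\|^2$ has oscillation $O(1/L)$ on $|s-t|\le3W/4$. Also,
$$\nabla_{2q}^2f_s=\nabla_q^2f_{s+q}+2\nabla_q^2f_s+\nabla_q^2f_{s-q}.$$
It follows that
$$\|\nabla_q^2f_s\|+\|\nabla_{2q}^2f_s\|\lesssim\kappa a\qquad\text{for }|s-t|\le W/2 .$$

Let $J'\subset[t+W/4,t+W/2]$ be a block of length $S$. On either $J$ or $J'$, and for $q'\in\{q,2q\}$, summation by parts and (S2) give
$$\mathbb E\langle\nabla_{q'}f,\nabla_{q'}e\rangle=-\mathbb E\langle\nabla_{q'}^2f,e\rangle+O(L^{-2})=O(\kappa a^2).$$
Expand $u=f+e$, and on $J'$ drop the nonnegative term $\|\nabla_{2q}e\|^2$. We obtain
$$\mathbb E_J\|\nabla_qu\|^2\le\|\nabla_qf_t\|^2+O(\kappa a^2),\qquad
\mathbb E_{J'}\|\nabla_{2q}u\|^2\ge\|\nabla_{2q}f_t\|^2-O(\kappa a^2).$$

For $|s-t|\le W/8$, the block $J$ precedes $s-q$ and the block $J'$ follows $s$. By (2.1) and the monotonicity in (3.3),
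$$\begin{aligned}\|\nabla_q^2u_s\|^2&\le4\,\mathbb E_J\|\nabla_qu\|^2-\mathbb E_{J'}\|\nabla_{2q}u\|^2+O(1/L)\\&\le\|\nabla_q^2f_t\|^2+O(\kappa a^2).\end{aligned}$$
This proves (4.5).

*Step 3: the next stage.* By (4.4), Lemma 4.3 applies and gives $\kappa,V',V''$. Put
$$W'=\kappa V'',\qquad a'=\sqrt\kappa\,a,\qquad a_0'=a .$$
Let $Q'$ be the set of lags of $\Lambda\cap\kappa\mathcal B(V')$. Let $P'$ be the set of nonnegative lags of $\Lambda\cap\mathcal B(W'/L^3)$.

By (2.5), $|Q'-Q'|\le N(V',2\kappa)\lesssim|Q'|$. An interval of length $2W'$ contains at most $N(V'',2\kappa)\lesssim|Q'|/L$ points of $Q'$. Thus $Q'$ is $W'$-spread, and it defines the new splitting in (S1).

Since $Q'$ is symmetric,
$$u_s-\mathbb E_{p\in Q'}u_{s+p}=-\tfrac12\mathbb E_{p\in Q'}\nabla_p^2u_s,$$
so (4.5) gives (S2). With $\kappa=1$, (4.5) gives (S3).

By (4.2), $|P'|\gtrsim\kappa L^{-3}N(V'',1)$, and $L^{-3}\gtrsim\kappa^{12\sqrt m}$. The new weight therefore satisfies
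$$\mathcal N'\gtrsim\mathcal N\,(a'/a)^\gamma,\qquad\gamma=\frac n2+\frac{8m}I+2+24\sqrt m\le\frac m4\Big(1+\frac{C_1}{\log m}\Big).$$

*Termination.* Each construction multiplies $a$ by a factor between $\delta^{m^{-1/4}}$ and $\delta^{m^{-1/2}}$. We stop as soon as $a\le\delta$, which takes at most $\sqrt m+1$ constructions. At every stage $a\ge\delta^{1+m^{-1/4}}$, so
$$\mathcal N\gtrsim t\,\delta^{24+\gamma(1+m^{-1/4})}.$$
Choose $C_2$ so that this exponent is at most $\frac m4(1+C_2/\log m)$. By the definition of $\delta$, we then have $\mathcal N\gtrsim t^{1/2}$ at every stage, as the construction requires. The last stage has $W\ge\sqrt t$ and proves the proposition. □

**Theorem 4.1** *For $m\ge m_0$ and $t$ large, $E_m(t)\lesssim t^{-\frac14-\frac1m(1-C_2/\log m)}$.*

*Proof* Take $Q$ and $W$ from Proposition 4.1, and let $T=\lceil\delta\sqrt t\rceil\le W$. We have the identity
$$\mathbb E_{p\in Q}\|u_s-u_{s+p}\|^2=\|u_s-\mathbb E_{p\in Q}u_{s+p}\|^2+\tfrac12\mathbb E_{p,p'\in Q}\|u_{s+p}-u_{s+p'}\|^2 .$$
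By Lemma 4.2 with $\Theta=\Psi$, the last term changes by $O(1/L)$ between $s=t$ and $s=t+T$. Thus the left side decreases by at most $O(\delta^2)$. Summing (3.3) gives
$$\sum_{s=t}^{t+T-1}\mathbb E_{p\in Q}\|d_s-d_{s+p}\|^2\lesssim\delta^2 .$$
Since $Q$ is $W$-spread, (3.2) gives $\sum_{s=t}^{t+T-1}\mathbb E_{p\in Q}\|d_{s+p}\|^2\lesssim1/L$. Hence $\sum_{s=t}^{t+T-1}\|d_s\|^2\lesssim\delta^2$.

By the Cauchy–Schwarz inequality and (3.2),
$$\|d_t\|^2\le\frac2T\sum_{s=t}^{t+T-1}\|d_s\|^2+2T\sum_{s\ge t}\|d_{s+1}-d_s\|^2\lesssim\frac{\delta^2}T+\frac Tt\lesssim\frac\delta{\sqrt t}.\qquad\square$$

## 5 Non-ergodic lower bound

Auxiliary symbols in this section are independent of those in Sections 3 and 4.

### 5.1 A family of instances

We first realize a proximal iteration for a saddle function inside (1.2). The underlying partial conjugation is classical [12, Sects. 33–37], [13].

Identify $(p,q)\in\mathbb R^N\times\mathbb R^N$ with $u=p+iq\in\mathbb C^N$. For a real $C^1$ function $H$, put
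$$BH=\nabla_pH-i\nabla_qH.$$
This operator is monotone on any product of convex sets on which $H$ is convex in $p$ and concave in $q$.

Let $\mathbb D\subset\mathbb R^N$ be a closed ball about $0$. Let $H$ be convex–concave on $\mathbb D\times\mathbb D$, with $BH(0)=0$. Let $\varphi\ge0$ be a finite convex function on $\mathbb R^N$, with $\varphi(0)=0$. Put
$$\mathcal K(\xi,p,q)=H(p,q)+\tfrac12(\varphi(p)-\xi)_+^2 .$$
Take $\mathcal Z=\mathbb R\times\mathbb R^N\times\mathbb R^N$, $b=0$, $\beta=1$, and
$$\begin{gathered}
\theta_1=0,\qquad A_1x_1=(0,0,x_1),\qquad A_2=I,\qquad\theta_3(x_3)=\frac{x_3^2}{2\tau},\qquad A_3x_3=(x_3,0,0),\\
\theta_2(v_0,v,q)=\sup_{\xi\in\mathbb R,\ p\in\mathbb D}\{\xi v_0+\langle p,v\rangle-\mathcal K(\xi,p,q)\}\quad(q\in\mathbb D),
\end{gathered}\tag{5.1}$$
with $\theta_2=+\infty$ for $q\notin\mathbb D$. Start from $z^0=(0,p^0,0)$, $x_2^0=(0,0,q^0)$ and $x_3^0=0$, where $\|u^0\|$ is smaller than the radius of $\mathbb D$.

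**Lemma 5.1** *The instance (5.1) satisfies Assumption 1.1 with saddle point $0$, and $R=\|u^0\|$. Write $z^k=(\zeta^k,p^k,\cdot)$ and $x_2^k=(\cdot,\cdot,q^k)$. Then $\|u^k\|\le\|u^0\|$, and for $k\ge1$,*
$$u^{k-1}-u^k\in BH(u^k)+\eta^k\partial\varphi(p^k),\tag{5.2}$$
*where*
$$0\le\eta^k\le\max_{j\le k}\varphi(p^j),\qquad d_k\ge\frac{\sqrt\tau}6\varphi(p^k).\tag{5.3}$$

*Proof* The function $\theta_2$ is a supremum of closed convex functions, and $\theta_2(0)=-H(0)$ is finite. Maximizing first over $(v_0,v)$ in the subgradient inequality shows that $(\xi,p,g)\in\partial\theta_2(v_0,v,q)$ exactly when
$$(v_0,v)\in\partial_{(\xi,p)}\mathcal K+\{0\}\times N_{\mathbb D}(p),\qquad g\in-\nabla_q\mathcal K+N_{\mathbb D}(q),$$
where $N_{\mathbb D}$ is the normal cone. In particular, $0\in\partial\theta_2(0)$, so the origin is a saddle point. Also $\beta\|A_3\|^2/\mu_3=\tau$.

The third subproblem gives $x_3^k=\tau\zeta^k$. Eliminate $x_1^k$ using the first subproblem, and denote the first component of $x_2^k$ by $-\eta^k$. Then
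$$g_2^k=\big((1-\tau)\zeta^{k-1}+\eta^k,\ p^k,\ q^{k-1}-q^k\big),\qquad(1+\tau)\zeta^k=\zeta^{k-1}+\eta^k,$$
and the second component of $x_2^k$ is $p^{k-1}-p^k$. The description of $\partial\theta_2$ now gives
$$\eta^k=\tfrac12\big(\varphi(p^k)-(1-\tau)\zeta^{k-1}\big)_+,$$
and it gives (5.2) with an added normal vector. Every term on the right of that inclusion has nonnegative inner product with $u^k$. Hence $\|u^k\|\le\|u^{k-1}\|$, and the normal vector vanishes.

Finally,
$$\zeta^k=\max\Big\{\frac{\zeta^{k-1}}{1+\tau},\ \frac{\zeta^{k-1}}2+\frac{\varphi(p^k)}{2(1+\tau)}\Big\},\qquad\zeta^0=0 .$$
By induction, $\varphi(p^k)/6\le\zeta^k\le\max_{j\le k}\varphi(p^j)/(1+\tau)$. Since $\eta^k\le(1+\tau)\zeta^k$ and $d_k=\sqrt\tau\,\zeta^k$, we obtain (5.3). □

Call the sequence obtained with $\varphi=0$ the *free run*. A brief first visit of the free run to a half-space can be turned into a large error.

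**Lemma 5.2** *Let $\sigma$ be affine on $\mathbb R^N$, with $\sigma(0)<0$ and $\|\nabla\sigma\|\le\Gamma$, and let $T\ge1$. Suppose that along the free run*
$$\sigma(p^k)\le2\ \ (k\le t),\qquad\sigma(p^k)\le-1\ \ (k<t-T),\qquad\sigma(p^t)\ge\tfrac12 .$$
*Then some choice of $\varphi$ gives $d_t\gtrsim1/(\Gamma\sqrt T)$.*

*Proof* Take $\varphi=\alpha\sigma_+$, with $\alpha=1/(3\Gamma\sqrt{T+2})$. Let $e_k$ be $\Gamma$ times the largest distance between the new run and the free run up to time $k$.

By monotonicity of $BH$, step $j$ increases the distance by at most $\eta^j\alpha\Gamma$. It does not increase the distance if $\sigma<0$ at the new iterate. By (5.3), $\eta^j\le\alpha(2+e_j)$.

Suppose $e_k\le1/4$ with $k<t$. Then at most $T+2$ of the steps $j\le k+1$ contribute, so $e_{k+1}\le(2+e_{k+1})/9$. Thus $e_{k+1}\le1/4$. By induction, the new run has $\sigma(p^t)\ge1/4$, and (5.3) applies. □

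### 5.2 Construction of the free run

The term $(\tan\omega)pq$ in $H$ multiplies the coordinate $p+iq$ by $(\cos\omega)e^{i\omega}$ at each step. This is the rotation used in [8]. A frequency much larger than $t^{-1/2}$ dies out long before time $t$. We therefore generate the high frequencies late, as harmonics of slower rotations.

**Frequencies.** Put
$$h=\lceil\sqrt m\rceil,\qquad r=4h+5,\qquad n=\lfloor(m-16h-11)/2\rfloor,\qquad M=\big\lfloor t^{1/(2(r+nh)+1)}\big\rfloor .$$
We use $J=r+n+2h$ complex coordinates $u_j=p_j+iq_j$. Their frequencies are $\omega_1=1/t$ and $\omega_{j+1}=M_j\omega_j$, with the following ratios.

| Coordinates | Indices $j$ | $M_j$ |
|---|---|---|
| Trigger | $1,\dots,r$ | $M$ |
| Main | $r+1,\dots,r+n$ | $M^h$ |
| Harmonic | $r+n+1,\dots,J$ | $M$ |

Let $\omega=\omega_{r+n+1}$, $S=1/\omega_{r+1}$ and $T=1/\omega_{J+1}$. Then
$$t\omega^2\asymp M^{-1},\qquad S=tM^{-r},\qquad T=M^{-2h}\omega^{-1}\ge1.\tag{5.4}$$
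The harmonic frequencies are $\omega_j=K_j\omega$, with integers $1\le K_j\le M^{2h-1}$. Each harmonic coordinate has its own additional *driver* coordinate $c_j$, of frequency $\omega$. Altogether $N=J+2h$, and $\dim\mathcal Z=2N+1\le m$.

These frequencies rule out early alignment. If $1\le j_0\le J$ and $1/\omega_{j_0+1}<s\le t$, then
$$10\sum_{j\le j_0}M_j^2\big(1-(\cos\omega_js)_+\big)\ge4.\tag{5.5}$$
Indeed, otherwise each $\omega_js$, $j\le j_0$, is within $1/M_j$ of $2\pi\mathbb Z$. Then $\omega_js\le1$ implies $\omega_js\le1/M_j$, that is, $\omega_{j+1}s\le1$. Starting from $\omega_1s\le1$, we reach $\omega_{j_0+1}s\le1$, a contradiction.

**The function $H$.** Fix smooth compactly supported cutoffs $\psi_1,\psi_2$ on $\mathbb C$. Let $\psi_1$ vanish near $0$ and equal one near $\{1/2\le|c|\le1\}$. Let $\psi_2$ equal one near the closed unit disk. For an integer $K\ge1$, consider
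$$F_K(c,g)=K^{-1}\psi_1(c)\,\psi_2(Kg)\operatorname{Re}\big(g\,(c/|c|)^K\big).$$
On its support, $|g|=O(1/K)$. Thus $F_K=O(K^{-2})$, and each differentiation costs $O(K)$, so its $C^2$ norm is bounded independently of $K$. For a small absolute constant $a\in(0,1]$, the function
$$G_K(c,g)=\tfrac12\operatorname{Re}(c^2+g^2)-aF_K(c,g)$$
therefore has Hessian at least $I/2$ in the real parts and at most $-I/2$ in the imaginary parts.

Let $\mathbb D$ have radius $3\sqrt N$, and put $G=A+\sum_{j>r+n}G_{K_j}(c_j,u_j)$. Choose $A=A(m)$ so large that
$$G>0,\qquad G\,\nabla_p^2G\succeq2\nabla_pG\,\nabla_pG^{\mathsf T}\qquad\text{on }\mathbb D\times\mathbb D.$$
Define
$$\ell(p)=1+10M^2\sum_{j\le r}(p_j-1),\qquad\nu=\frac{M^{-5}}S,$$
$$H=\sum_{j\le J}(\tan\omega_j)p_jq_j+\sum_{j>r+n}(\tan\omega)\operatorname{Re}c_j\operatorname{Im}c_j+\nu\,\ell(p)_+^2\,G .$$
The last term is $C^1$ and concave in $q$. By the choice of $A$ and a Schur complement, it is jointly convex in $(\ell,p)$. Hence $H$ is convex–concave on $\mathbb D\times\mathbb D$. Since $\ell(0)<0$, we also have $BH(0)=0$.

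**The starting point.** For trigger and main coordinates, take $u_j^0=e^{-i\omega_jt}$. For harmonic coordinates, take $u_j^0=0$. With $k_0=t-\lfloor S\rfloor-1$, take $c_j^0=(\cos\omega)^{-k_0}e^{-i\omega t}$. By (5.4), $1\le\|u^0\|\le2\sqrt N$.

**Lemma 5.3** *There are numbers $\rho_j$, equal to $1$ for $j\le r+n$ and of order $M^{-5}/K_j$ for $j>r+n$, such that the free run satisfies*
$$p_j^k/\rho_j\le\big(\cos\omega_j(t-k)\big)_++o(M_j^{-2}),\qquad p_j^t/\rho_j=1+o(M_j^{-2}),$$
*uniformly for $j\le J$ and $k\le t$.*

*Proof* We use one comparison principle throughout. Suppose $v^{k-1}=(I+B_k)v^k$ with each $B_k$ monotone, and suppose another sequence with the same initial value satisfies these equations with errors. Then the distance between the two sequences is at most the sum of the norms of the errors.

*Main coordinates.* Compare $u_j^k$ with $e^{i\omega_j(k-t)}$. The error per step is $|1-i\tan\omega_j-e^{-i\omega_j}|\le\omega_j^2$. The total is at most $t\omega_j^2\lesssim M^{-2h-1}=o(M_j^{-2})$.

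*Trigger coordinates.* Use the same comparison. There is an additional force $2\nu\ell_+G\nabla\ell$, of norm $O(\nu M^2\ell_+)$. Since the run is bounded, this force is always $O(\nu M^4)=O(M^{-3})$.

Suppose that the deviation is at most $M^{-5/2}$ up to time $k<t$. At those times $\ell\le2$, and by (5.5), $\ell<0$ before time $t-S$. The deviation at time $k+1$ is then at most
$$O\big(t\omega_r^2+S\nu M^2+\nu M^4\big)=O(M^{-3}).$$
By induction, this bound holds up to time $t$.

Put $\chi_k=\nu\,\ell(p^k)_+^2$. We have shown that $\chi_k=0$ for $k\le k_0$, and that $\chi_k\le4\nu$ for $k\le t$. Moreover,
$$\ell(p^{t-s})\ge1-10s^2/S^2-o(1)\ge\tfrac12\qquad\text{for }0\le s\le S/10.$$
Consequently,
$$\varepsilon:=\sum_{k\le t}\chi_k\asymp M^{-5}.$$

*Harmonic coordinates.* Fix $j>r+n$, and write $(c,g)=(c_j,u_j)$ and $K=K_j$. Regard the numbers $\chi_k$ as given. The pair satisfies
$$(c^{k-1},g^{k-1})=\big((1-i\tan\omega)c^k,\ (1-i\tan K\omega)g^k\big)+\chi_k\,BG_K(c^k,g^k),\tag{5.6}$$
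so the comparison principle applies to it. We have $g^k=0$ for $k\le k_0$, and $c^{k_0}=e^{i\omega(k_0-t)}$.

Let $R_{k_0}=1$ and $R_k=R_{k-1}/(1+\chi_k)$. For $k_0\le k\le t$, compare the pair with
$$\bar c^k=R_ke^{i\omega(k-t)},\qquad\bar g^k=\frac aK(1-R_k)e^{iK\omega(k-t)} .$$
The numbers $1-R_k$ are nondecreasing, and $1-R_t\asymp\varepsilon$. Both cutoffs equal one near these points, so
$$BG_K(\bar c^k,\bar g^k)=\Big(\bar c^k+O(\varepsilon/K),\ \ \bar g^k-\frac aKe^{iK\omega(k-t)}\Big).$$
Now use
$$(1+\chi_k)R_k=R_{k-1},\qquad(1+\chi_k)(1-R_k)-\chi_k=1-R_{k-1}.$$
These identities show that $(\bar c,\bar g)$ satisfies (5.6) with error
$$O\big(K\omega^2+\omega\chi_k+\chi_k\varepsilon/K\big).$$

Set $\rho_j=a(1-R_t)/K\asymp\varepsilon/K$. Sum the errors and divide by $\rho_j$. By (5.4) and $r=4h+5$,
$$\frac{|g^k-\bar g^k|}{\rho_j}\lesssim\frac{SK^2\omega^2}\varepsilon+K\omega+\varepsilon\lesssim M^{-3}.$$
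Since $|\bar g^k|\le\rho_j$ and $\bar g^t=\rho_j$, the lemma follows. □

**Theorem 5.1** *For $m\ge m_0$, $\tau\in(0,2)$ and $t$ large, there is an instance of the form (5.1) with $\dim\mathcal Z\le m$ and*
$$\|d_t\|\gtrsim R\,t^{-\frac14-\frac1m(1+C_0/\sqrt m)} .$$

*Proof* Let
$$\sigma(p)=1+10\sum_{j\le J}M_j^2\,(p_j/\rho_j-1).$$
Then $\sigma(0)<0$ and $\|\nabla\sigma\|\lesssim M^{2h+6}$. By Lemma 5.3, the free run has $\sigma(p^k)\le1+o(1)$ for $k\le t$, and $\sigma(p^t)=1+o(1)$. By (5.5), it has $\sigma(p^k)\le-3+o(1)$ for $k<t-T$.

Lemma 5.2 and (5.4) now give
$$d_t\gtrsim M^{-2h-6}T^{-1/2}=M^{-h-6}\omega^{1/2}\gtrsim t^{-1/4}M^{-h-7}\ge t^{-\frac14-\frac{h+7}{2nh}} .$$
Here $R\asymp1$, $h\ge\sqrt m$ and $2n\ge m-16h-12$. Thus $(h+7)/(2nh)\le(1+C_0/\sqrt m)/m$ for a suitable absolute constant $C_0$. □

Theorems 4.1 and 5.1 prove Theorem 1.1, after enlarging $C_0$ if necessary.

**Remark 5.1** In (5.1), $\theta_3$ has condition number one. The lower bound therefore holds under every restriction on that condition number, whereas the upper bound needs no smoothness at all.

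## 6 Conclusions

Under Assumption 1.1, we have shown that the worst-case last-iterate error of the strongly convex block has exponent $\frac14+\frac{1+o(1)}m$ as the number $m$ of constraints grows. For large $m$, the squared error therefore does not share the non-ergodic $O(1/t)$ bound that [1] proves for the squared residuals, even under the additional hypotheses made there.

The lower bound is a worst-case statement, with an instance that depends on $t$. The two exponents in Theorem 1.1 differ by $O(1/(m\log m))$, and the exact exponent for an individual $m$ remains open.
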